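\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\alg}{\texttt{Robust-CPD-UCB}}
\newcommand{\detector}{\texttt{Catoni-FCS-detector}}

\title{An Elementary Regret Analysis of Catoni-Style Change Point Detection in Heavy-Tailed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heavy-tailed piecewise-stationary bandits model repeated decisions in which mean rewards change abruptly and the noise is only known to have a bounded moment of order $1+\epsilon$. Genalti, Bhatt, Gatti and Metelli (2025) introduced \alg{} for this setting. Their main theorem bounds its regret by the sum of a detection delay term, the regret of a stationary policy, and an exploration term. We give a short, self-contained proof of this bound for the same algorithm and the same tuning. The proof consists of two applications of Markov's inequality, one union bound, and a deterministic induction over the epochs. It gives explicit constants and needs only one arm to change at each breakpoint. Our statement also includes a correction for changes that are very large relative to the noise, and we show by an example that the theorem is false without a correction of this kind.
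\end{abstract}

\section{Introduction}
A Multi-Armed Bandit (MAB, \cite{lattimore}) asks a learner to pick one of $K$ arms at every round while seeing only the reward of the arm it picks. The classical theory takes the reward distributions to be light-tailed and fixed in time. \emph{Heavy-tailed} MABs \cite{bubeck} drop the first requirement, and \emph{piecewise-stationary} MABs \cite{cao,besson} drop the second. Genalti et al.\ \cite{genalti} drop both. Their algorithm, \alg{}, runs a stationary policy, explores all arms at regular intervals, and restarts when two Catoni confidence intervals for one arm are disjoint.

In this work, we revisit their main result, the regret upper bound \cite[Theorem~4.8]{genalti}. Its proof rests on an eight-step analysis of the detector. That analysis builds two families of supermartingales, applies Ville's inequality, bounds the root of a nonlinear equation under a solvability condition, stitches over time scales, and inverts an iterated logarithm. A chain of conditional probabilities then carries the result across restarts, and a recursion gives the regret.

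Two observations replace this argument. First, a tangent-line inequality for Catoni's influence function lets us write down a point that the confidence interval excludes, so there is no equation to solve. Second, the confidence level that the algorithm already uses is small enough for a union bound over all blocks of rewards. The resulting event does not depend on the learner's actions, and on it the restarts can be located deterministically. The proof uses no result from the literature on confidence sequences, change detection or bandits. The paper proceeds as follows:
\begin{itemize}[leftmargin=*,noitemsep]
\item Sections~\ref{sec:problem} and~\ref{sec:prelim} describe the setting and the confidence intervals of \cite{genalti}.
\item Section~\ref{sec:main} states a guarantee for a single interval and then the regret bound. It also derives the original statement and explains the correction it needs for very large changes.
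\item Appendix~\ref{apx:related} credits the ideas we borrow, and Appendix~\ref{apx:proofs} contains all proofs.
\end{itemize}

\section{Problem Formulation}\label{sec:problem}
This section fixes the model and the performance measure. Throughout, $K,T\ge2$, $\epsilon\in(0,1]$, $v>0$, and
\[
p\coloneqq1+\epsilon,\qquad q\coloneqq\frac{1+\epsilon}{\epsilon},\qquad \sigma\coloneqq v^{1/p}.
\]
Thus $1/p+1/q=1$, $q\ge2$ and $\sigma^q=v^{1/\epsilon}$.

\subsection{Bandit Settings}
\textbf{Heavy-Tailed Rewards.}~~We write $\mathcal H_{(v,\epsilon)}$ for the set of laws of real random variables $X$ with $\E|X-\E X|^{p}\le v$.

\smallskip\noindent
\textbf{Piecewise-Stationary Rewards.}~~Fixed and unknown \emph{breakpoints} $0=t_0<t_1<\dots<t_\Upsilon=T$ split the horizon into $\Upsilon$ \emph{epochs} $E_j\coloneqq\{t_{j-1}+1,\dots,t_j\}$.

\begin{definition}[Heavy-Tailed Piecewise-Stationary Bandit]
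At round $t\in E_j$, the learner pulls an arm $I_t\in[K]$ and receives a fresh sample of $\nu^{(j)}_{I_t}$. Every $\nu_i^{(j)}$ belongs to $\mathcal H_{(v,\epsilon)}$, and its mean is denoted by $\mu_i^{(j)}$.
\end{definition}

For $1\le j<\Upsilon$, the size of the change at $t_j$ is $\delta^{(j)}\coloneqq\max_i|\mu_i^{(j+1)}-\mu_i^{(j)}|>0$. We set $\delta^{(0)}=\delta^{(\Upsilon)}=\infty$. The smaller of the changes at the two ends of $E_j$ is $\widetilde\delta^{(j)}\coloneqq\min\{\delta^{(j-1)},\delta^{(j)}\}$. Changes are indexed here by their breakpoints, which is how the proofs in \cite{genalti} use them.

\subsection{Learning Goal}
Let $\Delta_i^{(j)}\coloneqq\max_k\mu_k^{(j)}-\mu_i^{(j)}$ and $\Delta_{\max}^{(j)}\coloneqq\max_i\Delta_i^{(j)}$. The learner aims to minimize the expectation of the regret
\[
R(T)\coloneqq\sum_{j=1}^{\Upsilon}\sum_{t\in E_j}\Delta^{(j)}_{I_t}.
\]

\section{Technical Preliminaries}\label{sec:prelim}
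This section describes the intervals on which the detector is built, and their tuning.

\subsection{Catoni Confidence Intervals}
The influence function \cite{catoni,chen} is the odd, increasing map
\[
\phi(y)\coloneqq\operatorname{sign}(y)\log\bigl(1+|y|+|y|^p/p\bigr).
\]
Given a weight $\lambda_n>0$ and a level $\ell_n>0$, put $b_n\coloneqq nv\lambda_n^p$. The \emph{Catoni interval} of $n$ samples is\footnote{The main text of \cite{genalti} omits the sign in $\phi$ and prints $v/2$ for $v/p$ in the threshold. We use the form that its proofs rely on.}
\begin{equation}\label{eq:ci}
\CI(X_1,\dots,X_n)\coloneqq\Bigl\{m\in\mathbb R:\ \Bigl|\sum_{k=1}^n\phi\bigl(\lambda_n(X_k-m)\bigr)\Bigr|\le\frac{b_n}{p}+\ell_n\Bigr\}.
\end{equation}

\subsection{Choice of the Weights}
\begin{definition}[Admissible Tuning]
A deterministic sequence $(\lambda_n,\ell_n)_{n\le T}$ is \emph{admissible} if, for all $n\le T$,
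\[
3\log T\le\ell_n\le4\log T\qquad\text{and}\qquad3\log T\le b_n\le11\log T .
\]
\end{definition}

The simplest example is $\ell_n=b_n=3\log T$. The stitched tuning of \cite[Appendix~B]{genalti}, at its confidence parameter $\gamma=2/T^3$, is another. For $e^k<n\le e^{k+1}$ (with $k=0$ when $n=1$), it sets
\[
\ell_n=3\log T+2\log(k+1),\qquad\lambda_n=(\ell_ne^{-k}/v)^{1/p}.
\]
Then $\ell_n\le b_n\le e\ell_n$. Moreover, $k+1\le1+\log T\le\sqrt T$ for $T\ge13$, which Assumption~\ref{ass:length} below implies. Since $4e<11$, this tuning is admissible. From now on, any admissible tuning is fixed.

\section{Regret Minimization in Heavy-Tailed Piecewise-Stationary Bandits}\label{sec:main}
We first state the property of the detector that we need. We then recall the algorithm and give its regret bound.

\subsection{\detector}
The detector of \cite{genalti} follows the scheme of \cite{shekhar}. It opens a new sequence of intervals \eqref{eq:ci} at every sample, extends all open sequences as samples arrive, and raises an alarm once two of the intervals computed so far are disjoint. For our purposes, it is enough to understand one interval with a fixed number of samples.

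\begin{proposition}[Coverage and Localization]\label{prop:block}
Let $X_1,\dots,X_n$, with $n\le T$, be i.i.d.\ from a law in $\mathcal H_{(v,\epsilon)}$ with mean $\mu$. With probability at least $1-4T^{-3}$, both of the following hold:
\begin{enumerate}[label=\textbf{\upshape(\roman*)},noitemsep]
\item $\mu\in\CI(X_1,\dots,X_n)$;
\item if $n\ge60\log T$, then $\CI(X_1,\dots,X_n)\subseteq(\mu-r_n,\mu+r_n)$, where $r_n\coloneqq40\sigma\bigl(\frac{3\log T}{n}\bigr)^{1/q}$.
\end{enumerate}
\end{proposition}

Part (i) rules out false alarms, and part (ii) forces detections. Indeed, for
\begin{equation}\label{eq:ndelta}
n(\delta)\coloneqq\bigl\lceil\max\{60,\ 3(80\sigma/\delta)^q\}\log T\bigr\rceil
\end{equation}
we have $r_{n(\delta)}\le\delta/2$. Hence two intervals of $n(\delta)$ samples each that satisfy (ii) are disjoint when their means differ by $\delta$.

\subsection{\alg}
Algorithm~\ref{alg:main} restates the algorithm of \cite{genalti} in our notation. Time since the last reset is divided into cycles of $H=\lfloor K/\eta\rfloor$ rounds. The first $K$ rounds of a cycle are \emph{forced} and pull each arm once. A stationary policy $\pi_s$ plays the others. The detector of an arm starts once that arm has been pulled $n_{\min}\coloneqq68q\log T$ times.

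\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\alg{} \cite{genalti}}\label{alg:main}
\KwIn{$K$, $T$, an exploration rate $\eta\in(0,1]$, a policy $\pi_s$, a tuning $(\lambda_n,\ell_n)_{n\le T}$.}
$H\gets\lfloor K/\eta\rfloor$, $s\gets0$.\;
\For{$t\in[T]$}{
\lIf{$(s\bmod H)<K$}{$I_t\gets1+(s\bmod H)$.}
\lElse{$I_t\gets$ the choice of $\pi_s$ given the last $s$ rounds.}
Pull $I_t$ and set $s\gets s+1$. Let $Y_1,\dots,Y_N$ be the rewards of $I_t$ since the last reset.\;
For every integer $a$ with $n_{\min}\le a\le N$, store $\CI(Y_a,\dots,Y_N)$ for arm $I_t$.\;
\If{two intervals stored for $I_t$ are disjoint}{
Reset: set $s\gets0$, restart $\pi_s$, and discard the intervals of all arms.\;}
}
\end{algorithm}

To define the contribution of $\pi_s$, run Algorithm~\ref{alg:main} without resets for $n$ rounds on the stationary bandit $(\nu_i^{(j)})_{i\in[K]}$. We write $R_j^{\pi_s}(n)$ for the regret incurred in the rounds played by $\pi_s$. This is the quantity that the proof in \cite{genalti} denotes by $R^{\pi_s}(n)$; see also Remark~\ref{rem:policy}.

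\subsection{Theoretical Guarantees of \alg}
Epochs must be long enough for the forced rounds to supply the detector with samples.

\begin{assumption}\label{ass:length}
For every $j\in[\Upsilon]$, we have $|E_j|\ge2L_jK/\eta$, where
\[
L_j\coloneqq\max\Bigl\{n_{\min},\ 6\cdot236^{q}\,\frac{v^{1/\epsilon}\log T}{(\widetilde\delta^{(j)})^{q}}\Bigr\}.
\]
\end{assumption}

\begin{theorem}[Regret Upper Bound]\label{thm:main}
Under Assumption~\ref{ass:length}, for every admissible tuning and every policy $\pi_s$, \alg{} satisfies
\begin{equation}\label{eq:main}
\E[R(T)]\le
\underbrace{\sum_{j=1}^{\Upsilon}\frac{L_jK}{2\eta}\,\Delta_{\max}^{(j)}}_{\textup{(A) delay}}
+\underbrace{\sum_{j=1}^{\Upsilon}\E\bigl[R_j^{\pi_s}(|E_j|)\bigr]}_{\textup{(B) stationary policy}}
+\underbrace{5\eta\sum_{j=1}^{\Upsilon}|E_j|\,\Delta_{\max}^{(j)}}_{\textup{(C) exploration}}.
\end{equation}
\end{theorem}

\noindent\textbf{Recovering the Original Statement.}~~In \cite{genalti}, a change is measured by the minimum over the arms instead of the maximum. This gives a quantity $\widetilde\delta_{\min}^{(j)}\le\widetilde\delta^{(j)}$, which vanishes unless all arms change. Assumption~4.7 there is
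\begin{equation}\label{eq:original}
|E_j|\ge2n_{\min}+2\Bigl\lceil\frac{L_j^\circ K}{\eta}\Bigr\rceil,
\qquad
L_j^\circ\coloneqq6\cdot236^q\,v^{1/\epsilon}\,\frac{\log\log(1/\widetilde\delta_{\min}^{(j)})+\log T}{(\widetilde\delta_{\min}^{(j)})^q},
\end{equation}
where we read the iterated logarithm as zero when it is negative or undefined. Theorem~4.8 there concludes that
\begin{equation}\label{eq:originalbound}
\E[R(T)]\le\mathcal O\Biggl(\sum_{j=1}^\Upsilon\frac{v^{1/\epsilon}\log T}{(\widetilde\delta_{\min}^{(j)})^q}\Bigl\lceil\frac K\eta\Bigr\rceil\Delta_{\max}^{(j)}+\textup{(B)}+\textup{(C)}\Biggr),
\end{equation}
with the factor $6\cdot236^q$ absorbed in the constant. Suppose that $\widetilde\delta_{\min}^{(j)}\le49\sigma$ for all $j$. Since $6(236/49)^q\ge68q$ for $q\ge2$, we get
\[
L_j\le6\bigl(236\sigma/\widetilde\delta_{\min}^{(j)}\bigr)^q\log T\le L_j^\circ .
\]
Thus \eqref{eq:original} implies Assumption~\ref{ass:length}, and \eqref{eq:main} implies \eqref{eq:originalbound}.

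\smallskip\noindent\textbf{Very Large Changes.}~~Theorem~\ref{thm:main} also covers larger changes, but then the floor $L_j\ge n_{\min}$ may be active in both the assumption and the bound. The original proof needs this floor as well: it applies to $L_j^\circ$ samples a width bound that it derives only for $n_{\min}$ samples or more. No proof can simply omit it.

\begin{proposition}[A Floor Is Necessary]\label{prop:floor}
Let $\epsilon=1$, $K=3$ and $\Upsilon=2$. For all large $T$, there are $v$, $\eta$, a policy $\pi_s$ and an instance satisfying \eqref{eq:original} on which \alg{} has regret $\Omega(T)$, although the right-hand side of \eqref{eq:originalbound} is $\mathcal O(\sqrt T)$.
\end{proposition}

\begin{remark}[On Term (B)]\label{rem:policy}
If $\pi_s$ ignores the forced rounds, then $\E[R_j^{\pi_s}(n)]$ is at most its usual regret over $n$ rounds. If it uses them, its regret must be measured in their presence, because an arbitrary policy may start playing badly once it sees an action it did not choose (see also \cite{huang}). This makes no difference to the usual analysis of an index policy such as \texttt{Robust UCB} \cite{bubeck}. Unless a confidence bound fails, such a policy selects a suboptimal arm only while the sample count of that arm is below a threshold, regardless of who made the earlier pulls.
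\end{remark}

\section{Conclusions}
We derived the regret bound of \alg{} from a fixed-sample property of one Catoni interval. The argument does not use time-uniform validity, so the stitched weights may be replaced by $\lambda_n=(3\log T/(nv))^{1/p}$ with the same guarantee. It also shows that detection is governed by the arm that changes most. As in \cite{genalti}, the tuning requires $v$ and $\epsilon$ to be known, and the analysis requires a minimum epoch length.

\appendix
\section{Additional Related Works}\label{apx:related}
The algorithm, the detector and the form of the regret bound are due to \cite{genalti}. This appendix traces the other ingredients.

\subsection{Catoni Intervals and Heavy-Tailed Change Detection}
Applying Markov's inequality to the exponential of the influence sum, at the mean and at a shifted point, is Catoni's method \cite{catoni}. Chen et al.\ \cite{chen} extended it to infinite variance, and inequality \eqref{eq:catoni} below comes from that extension. Sequential versions are developed in \cite{wang,bhatt}, with stitching taken from \cite{howard}. These analyses of Catoni's method, like the one in \cite{genalti}, use a bound of the form \eqref{eq:catoni} at the shifted point too. This produces a term of degree $p$ in the shift, which is the source of the nonlinear equation and its solvability condition. We use \eqref{eq:tangent} instead. It follows from a standard Taylor remainder estimate, and its error term does not involve the shift. We are not aware of an earlier use of it for these intervals.

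For noise with finite variance, Tang et al.\ \cite{tang} prove a lower bound on the detection delay that decays only logarithmically in the size of a large change. This is consistent with the need for a correction in Proposition~\ref{prop:floor}.

\subsection{Piecewise-Stationary MABs}
Splitting the regret into delay, exploration and stationary parts is standard \cite{cao,besson}, and \cite{huang,gerogiannis} give modular versions for sub-Gaussian rewards. These works control false alarms and late detections restart by restart. Measuring a change by the arm that moves most appears in \cite{besson,huang}. Drawing the rewards in advance is a textbook device \cite{lattimore}. A union bound over all time windows is used in \cite{auer}, and \cite{levy} takes one over blocks of presampled bounded rewards for each arm and segment, as we do below.

\section{Proofs}\label{apx:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
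Write $S(m)\coloneqq\sum_{k=1}^n\phi(\lambda_n(X_k-m))$ and $\beta\coloneqq b_n/p+\ell_n\le15\log T$. The function $S$ is decreasing, and the interval is $\{m:|S(m)|\le\beta\}$. The variable $Z\coloneqq\lambda_n(X_1-\mu)$ satisfies $\E Z=0$ and $\E|Z|^p\le b_n/n$.

\smallskip\noindent\textbf{Step 1 (Coverage).} For every real $y$,
\begin{equation}\label{eq:catoni}
e^{\phi(y)}\le1+y+|y|^p/p .
\end{equation}
For $y\ge0$ this is an equality. For $y<0$ it is equivalent to $(1+|y|^p/p)^2\ge1+y^2$, which holds because $1+|y|^p/p\ge(1+|y|^p)^{1/p}\ge(1+y^2)^{1/2}$. By independence, $\E e^{S(\mu)}\le(1+b_n/(pn))^n\le e^{b_n/p}$, and Markov's inequality gives
\begin{equation}\label{eq:tail1}
\Prob\bigl(S(\mu)>\beta\bigr)\le e^{-\ell_n}\le T^{-3}.
\end{equation}

\noindent\textbf{Step 2 (Localization).} Let $g(y)\coloneqq1+y$ for $y\ge0$ and $g(y)\coloneqq1/(1-y)$ for $y<0$. By the definition of $\phi$, we have $e^{\phi(y)}\le g(y)+\max\{y,0\}^p$. The derivative $g'$ takes values in $[0,1]$ and is $2$-Lipschitz. Therefore, over a step $z$, the function $g$ exceeds its tangent line by at most $\min\{|z|,z^2\}\le|z|^p$. Taking the tangent at $-x$, and using $\max\{z-x,0\}\le|z|$, we obtain
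\begin{equation}\label{eq:tangent}
e^{\phi(z-x)}\le\frac1{1+x}+\frac{z}{(1+x)^2}+2|z|^p\qquad\text{for all }x\ge0,\ z\in\mathbb R .
\end{equation}
Suppose that $n\ge60\log T$, and choose $x\coloneqq120\log(T)/n$. Then $x\le2$, so $1/(1+x)\le1-x/3$. Also, $b_n\ge3\log T$ means that $\lambda_n\ge\sigma^{-1}(3\log(T)/n)^{1/p}$, so $\lambda_nr_n\ge x$. By monotonicity of $\phi$, independence and \eqref{eq:tangent},
\[
\E e^{S(\mu+r_n)}\le\bigl(\E e^{\phi(Z-x)}\bigr)^n\le\Bigl(1-\frac x3+\frac{2b_n}{n}\Bigr)^n\le e^{-40\log T+22\log T}=T^{-18}.
\]
Markov's inequality now gives
\begin{equation}\label{eq:tail2}
\Prob\bigl(S(\mu+r_n)\ge-\beta\bigr)\le e^{\beta}\,T^{-18}\le T^{-3}.
\end{equation}
Outside this event, the interval contains no $m\ge\mu+r_n$, because $S$ is decreasing.

Since $\phi$ is odd, applying \eqref{eq:tail1} and \eqref{eq:tail2} to $-X_1,\dots,-X_n$ handles the opposite sides. A union bound over these events, at most four in all, completes the proof.
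\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Note that $K/(2\eta)\le H\le K/\eta$. Let $n_j\coloneqq n(\delta^{(j)})$ as in \eqref{eq:ndelta}, for $0\le j\le\Upsilon$. Comparing \eqref{eq:ndelta} with $L_j$, and using $L_j\ge n_{\min}\ge136\log T$, we see that both $n_{j-1}$ and $n_j$ are at most $\frac{60}{136}L_j+1\le L_j/2-1$. Assumption~\ref{ass:length} therefore gives
\begin{equation}\label{eq:room}
|E_j|\ge\bigl(n_{j-1}+\lceil n_{\min}\rceil+n_j\bigr)H\quad\text{for all }j\in[\Upsilon],\qquad\text{and}\qquad T\ge4K/\eta .
\end{equation}

\noindent\textbf{Step 1 (The good event).} For each arm $i$ and epoch $j$, draw in advance a list of $|E_j|$ independent samples of $\nu_i^{(j)}$, and let the $k$-th pull of $i$ in $E_j$ return the $k$-th entry. This does not change the law of the interaction. A \emph{block} is a run of consecutive entries of one list. There are at most $K\sum_j|E_j|^2\le KT^2$ blocks. Let $\mathcal G$ be the event that every block satisfies (i) and (ii) of Proposition~\ref{prop:block}. By a union bound and \eqref{eq:room},
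\[
\Prob(\mathcal G^c)\le4K/T\le\eta .
\]

\noindent\textbf{Step 2 (Locating the resets).} Count the initialization as a reset at round $0$. Let $\tau_j$ be the first round $t\ge t_{j-1}$ that ends with a reset, or $\infty$ if there is none. We claim that on $\mathcal G$, for every $j\in[\Upsilon]$,
\[
\text{(a) }\ \tau_j\le t_{j-1}+n_{j-1}H,\qquad\qquad\text{(b) }\ \text{no reset occurs in rounds }\tau_j+1,\dots,t_j .
\]
In the rounds named in (b), every interval stored for an arm $i$ comes from a block of its list for $E_j$. All these intervals contain $\mu_i^{(j)}$, so no two are disjoint. This proves (b).

We prove (a) by induction, starting from $\tau_1=0$. Assume (a) for some $j<\Upsilon$, and let $i$ be an arm whose mean changes by $\delta^{(j)}$ at $t_j$. By (a), (b) and \eqref{eq:room}, at least $\lceil n_{\min}\rceil+n_j$ full cycles pass between $\tau_j$ and $t_j$. So at time $t_j$ the detector of $i$ has started, and it stores the interval of a block of $n_j$ rewards from $E_j$.

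Unless a reset comes earlier, arm $i$ is pulled $n_j$ more times by round $t_j+n_jH$, which lies in $E_{j+1}$ by \eqref{eq:room}. The interval of these $n_j$ rewards is then stored too. By (ii), the two intervals lie in the open balls of radius $\delta^{(j)}/2$ around $\mu_i^{(j)}$ and $\mu_i^{(j+1)}$. They are disjoint, so a reset occurs. In either case $\tau_{j+1}\le t_j+n_jH$.

\smallskip\noindent\textbf{Step 3 (Adding up the regret).} Consider the rounds after $\tau_j$, up to the next reset or to $t_j$, whichever comes first. Let $Q_j$ be the regret in those of them that $\pi_s$ plays, with $Q_j=0$ if $\tau_j\ge t_j$. This definition does not refer to $\mathcal G$. The time $\tau_j$ is a stopping time, and a reset erases the state of the algorithm. Given the history up to $\tau_j$, these rounds are thus an initial part of a fresh run without resets, of length $|E_j|$, on $(\nu_i^{(j)})_{i\in[K]}$. Gaps are nonnegative, so
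\[
\E[Q_j]\le\E\bigl[R_j^{\pi_s}(|E_j|)\bigr].
\]
On $\mathcal G$, Step~2 shows that the rounds of $E_j$ not counted in $Q_j$ are of two kinds. At most $n_{j-1}H\le L_jK/(2\eta)$ of them come no later than $\tau_j$. The others are forced rounds, and there are at most $K\lceil|E_j|/H\rceil\le2K|E_j|/H\le4\eta|E_j|$ of those. Hence, on every outcome, the regret in $E_j$ is at most
\[
Q_j+\Bigl(\frac{L_jK}{2\eta}+4\eta|E_j|+|E_j|\,\mathbf 1_{\mathcal G^c}\Bigr)\Delta_{\max}^{(j)} .
\]
Taking expectations, using $\Prob(\mathcal G^c)\le\eta$, and summing over $j$ gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
Take $\eta=T^{-1/2}$ and $|E_1|=\lceil2n_{\min}\rceil+2$. Let the rewards be constant, equal to $(\frac14,0,0)$ in $E_1$ and to $(0,\frac14,\frac14)$ in $E_2$. These laws belong to $\mathcal H_{(v,1)}$ for every $v>0$. Choose $v$ so small that $L_j^\circ K/\eta\le1$ for $j=1,2$. Then \eqref{eq:original} holds for large $T$.

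Let $\pi_s$ cycle through the arms until $|E_1|$ rounds have passed, and afterwards always play an arm whose first reward was largest. The three terms in \eqref{eq:originalbound} are $\mathcal O(1)$, $\mathcal O(\log T)$ and $\mathcal O(\sqrt T)$.

During $E_1$, each arm is pulled at most $\lceil|E_1|/3\rceil<n_{\min}$ times. Every stored interval therefore uses only rewards from $E_2$, and it contains their common value because $\phi(0)=0$. No reset ever occurs, so $\pi_s$ plays arm~$1$ throughout $E_2$. The regret is $(\frac14-o(1))T$.
\end{proof}

\end{document}
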